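# Worst-Source Generalization with Arbitrarily Many Source Domains: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

The multiple source adaptation bound of Zhao et al. (2017) is built on the largest risk of a hypothesis over $k$ source domains. Replacing this risk by its estimate from $m$ examples per source costs a term of order $\sqrt{(\log k)/m}$. We ask what the estimate certifies when $k$ is unrestricted, and we find the exact asymptotic answer for every VC class. Only three behaviors occur.

If the class is finite, the true worst-source risk is at most the empirical one plus a vanishing term. If the class is infinite but has finite star number, the same holds after the empirical risk is multiplied by $\log 4\approx1.386$, and every smaller factor fails. If the star number is infinite, no factor works.

We also determine the exact curve for every exponential growth rate of $k$, extend the classification to covariate shift, and prove finite-sample bounds in which $k$ does not appear.

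## 1 Introduction

Labeled data often come from many sources, such as cameras, hospitals or users, each of which supplies a small sample. Zhao et al. (2017) bound the target risk of a hypothesis $h$ through its worst source risk $R(h)$, and base a training method on its empirical counterpart $\widehat R(h)$. Their bound on the difference between the two grows with $\log k$, because it asks all $k$ samples to be accurate at once.

A generalization bound needs less than this. It only requires that $\widehat R(h)$ is not much *smaller* than $R(h)$. For a finite class $\mathcal H$, apply Hoeffding's inequality to each hypothesis on its own worst source. With probability at least $1-\delta$,

$$R(h)\le \widehat R(h)+\sqrt{\frac{\log(|\mathcal H|/\delta)}{2m}}\qquad\text{for all }h\in\mathcal H,$$

whatever the value of $k$. Is there such a bound for infinite classes?

One might expect the VC dimension to take the place of $\log|\mathcal H|$. We show that this fails for *every* infinite class, and we determine what holds instead. Suppose that $R(h)\ge p$, that $m$ is large, and that the sources and their number are chosen adversarially. The lowest value that $\widehat R(h)$ can reach is:

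| Hypothesis class | Lowest empirical risk | Best $c$ in $R\le c\widehat R+o(1)$ |
|---|---|---|
| finite | $p$ | $1$ |
| infinite, finite star number | $\phi(p)=1-\dfrac{\log 2}{\log\frac{2-p}{1-p}}$ | $\log 4$ |
| infinite star number | $0$ | none |

The middle row comes from two competing effects. With more sources, some hypothesis is more likely to look too good on its worst source. However, a Ramsey argument shows that most such hypotheses also have risk about $p/2$ or more on many other sources, and on one of these they will look too bad. The value $\phi(p)$ is the point where the two large deviations are equally likely.

## 2 Preliminary

**Notations.** Logarithms are natural. The class $\mathcal H$ consists of functions $\mathcal X\to\{0,1\}$ and has VC dimension $1\le d<\infty$. We make the usual measurability assumptions.

A *source* is a distribution on a fixed set $\mathcal Z\subseteq\mathcal X\times\{0,1\}$ of admissible examples. We say that labels are *unrestricted* if $\mathcal Z=\mathcal X\times\{0,1\}$. This is the setting of Zhao et al., where each domain has its own labeling function, and it is the setting of the table above. Taking $\mathcal Z$ to be the graph of one function gives covariate shift.

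Let $A_h=\{(x,y)\in\mathcal Z:h(x)\ne y\}$ and $\varepsilon_S(h)=S(A_h)$. We assume that some $A_h$ is neither empty nor all of $\mathcal Z$. From each of the sources $S_1,\dots,S_k$ we draw $m$ examples, all independently. With $\widehat\varepsilon_{S_i}$ denoting empirical risk, put

$$R(h)=\max_{i\in[k]}\varepsilon_{S_i}(h),\qquad \widehat R(h)=\max_{i\in[k]}\widehat\varepsilon_{S_i}(h).$$

Up to constants, the known bound (Zhao et al., 2017, Thm. 3.3) states that with probability at least $1-\delta$,

$$\sup_h|R(h)-\widehat R(h)|=O\Big(\sqrt{\big(d\log (m+1)+\log(k/\delta)\big)/m}\Big).\tag{1}$$

Two patterns decide whether $k$ can be removed.

**Definition 2.1.** Hypotheses $h_1,\dots,h_n$ form a *star* if there are $z_1,\dots,z_n\in\mathcal Z$ with $z_j\in A_{h_l}\iff l=j$. They form a *double ladder* if there are $u_j,v_j\in\mathcal Z$, $j\in[n]$, with

$$u_j\in A_{h_l}\iff l\le j,\qquad v_j\in A_{h_l}\iff l\ge j.$$

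Let $s$ be the supremum of the sizes of stars. The pair $(\mathcal H,\mathcal Z)$ has

- *type I* if $s<\infty$ and double ladders have bounded size;
- *type II* if $s<\infty$ and there are arbitrarily large double ladders;
- *type III* if $s=\infty$.

For unrestricted labels, $s$ differs by at most one from the star number of Hanneke and Yang (2015), since one member of a star can serve as the center of the others.

Write $\mathrm{kl}(q\|p)$ for the relative entropy between Bernoulli laws. For $0<b<p<1$,

$$\mathrm{kl}(q\|p)-\mathrm{kl}(q\|b)=\beta\,\big(\chi(p,b)-q\big),\quad \beta=\log\frac{p(1-b)}{b(1-p)},\quad \chi(p,b)=\frac1\beta\log\frac{1-b}{1-p}.\tag{2}$$

The number $\chi(p,b)\in(b,p)$ is the threshold of Chernoff's (1952) test between the two laws. Note that $\phi(p)=\chi(p,p/2)$.

## 3 Generalization Bounds Independent of the Number of Sources

We first prove a bound for a given family of sources. We then control its one new parameter through the hypothesis class, and finally show that the outcome is sharp. Proofs are in the appendix.

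**Definition 3.1.** Let $0<b<p\le1$. A *$(p,b)$-star of size $n$* consists of sources $P_1,\dots,P_n$ and hypotheses $h_1,\dots,h_n$ such that $\varepsilon_{P_j}(h_j)\ge p$ for all $j$, and $\varepsilon_{P_j}(h_l)<b$ whenever $l\ne j$.

**Theorem 3.1.** Let $1/m\le b<p<1$ and $0<q\le p$, where $mp$ and $mq$ are integers. Suppose that every $(p,b)$-star with sources among $S_1,\dots,S_k$ has size at most $N$, where $N\ge1$. If $0<\delta<1$ and

$$m\big(\mathrm{kl}(q\|p)-\mathrm{kl}(q\|b)\big)\ \ge\ 2d\log(m+1)+6\log\frac{2dmN}{\delta},\tag{3}$$

then

$$\Pr\Big(\exists h:\ R(h)\ge p+\tfrac1m,\ \widehat R(h)<q\Big)\le\delta .$$

**Remark.** The theorem applies to every VC class, and $k$ plays no role in it. When $k$ is large, many samples may be badly misleading. The proof uses the upward errors of some sources to cover the downward errors of others.

Let $N_\theta$ be the supremum of the sizes of $(p,\theta p)$-stars, over all $p$ and all sources on $\mathcal Z$.

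**Theorem 3.2.** Suppose that $s<\infty$.

(a) If labels are unrestricted, then $N_{1/2}$ is bounded by a function of $s$ alone.

(b) For any $\mathcal Z$ and $0<\eta\le1/4$, we have $N_{1/2-\eta}\le n^{ns}$ with $n=O(d/\eta^2)$. Also, $N_{1/2-\eta}\le s^{C(d,\eta)}$ for a constant depending only on $d$ and $\eta$.

(c) In type I, for each $0<b<p\le 1$, the sizes of $(p,b)$-stars are bounded.

Together, these theorems give a finite-sample bound.

**Theorem 3.3.** Let $\theta\in[1/4,1/2]$ satisfy $N_\theta<\infty$, and put $c_\theta=\frac{\log(1/\theta)}{1-\theta}$. For every $k$, all sources and every $0<\delta<1$, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies

$$R(h)\le c_\theta\,\widehat R(h)+\frac{8d\log(m+1)+24\log(2dm^2N_\theta/\delta)}{m}.\tag{4}$$

**Remark.** We have $c_{1/2}=\log4$. So for unrestricted labels and finite $s$, the factor $\log 4$ comes with a remainder of order $(\log m)/m$. For any $\mathcal Z$ with finite $s$, the factor $\log4+O(\eta)$ comes with a numerator polynomial in $s$, $d$ and $1/\eta$.

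For fixed $d$ and $\eta$, the dependence on $s$ is only $\log s$. This order is necessary, whatever factor multiplies $\widehat R$ (Appendix C.4).

Our main theorem covers every exponential growth rate of $k$. For $0<p<1$ and $0<\kappa\le\infty$, let

$$F_m(p,q,\kappa)=\sup\ \Pr\big(\exists h:\ R(h)\ge p,\ \widehat R(h)\le q\big).$$

The supremum is over all finite $k\le e^{\kappa m}$ and all sources on $\mathcal Z$. Put $\ell(p,\kappa)=\min\{q\in[0,p]:\mathrm{kl}(q\|p)\le\kappa\}$, so that $\ell(p,\infty)=0$.

**Theorem 3.4 (Trichotomy).** Let

$$Q=\begin{cases}p&\text{in type I},\\ \max\{\phi(p),\ \ell(p,\kappa)\}&\text{in type II},\\ \ell(p,\kappa)&\text{in type III}.\end{cases}$$

As $m\to\infty$, the probability $F_m(p,q,\kappa)$ tends to $0$ if $q<Q$ and to $1$ if $q>Q$. Moreover, $\sup_{0<p<1}p/\phi(p)=\log4$.

**Corollary 3.1.** With unrestricted labels, $\mathcal H$ has type I exactly when it is finite. It has type II exactly when it is infinite and its star number is finite.

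**Remark.** Types II and III behave identically until $\kappa$ reaches $\mathrm{kl}(\phi(p)\|p)$. Beyond that rate, further sources do no additional harm in type II. At $p=1/2$ the rate is about $0.035$, and the empirical risk stops falling at $\phi(1/2)=1-\log_32\approx0.369$.

**Comparison with Existing Bounds.** A union bound over the sources certifies the level $\ell(p,\kappa)$ when it is used with exact binomial exponents. Thm. 3.4 shows that this is optimal at all rates $\kappa$ precisely in type III. In the other two types, (4) remains informative for every $k$, whereas (1) is vacuous once $\log k$ is a large multiple of $m$.

Our bounds are one-sided, and they have to be. If $h$ has the same risk in $(0,1)$ on every source, then $\widehat R(h)\to1$ as $k\to\infty$.

## 4 Consequences for Multiple Source Domain Adaptation

Let $T$ be a target domain, and let $\varepsilon_S(h,h')$ be the probability that $h$ and $h'$ disagree under $S$. Put

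$$\lambda=\inf_{h}\big(\varepsilon_T(h)+R(h)\big),\qquad \rho=\sup_{h,h'}\Big(\varepsilon_T(h,h')-\max_{i\in[k]}\varepsilon_{S_i}(h,h')\Big).$$

The difference defining $\rho$ occurs inside the proof of Zhao et al. (2017, Thm. 3.1). They bound it by half the largest $\mathcal H\Delta\mathcal H$-divergence between the target and a source. After that step, their bound follows from the single-source bound of Ben-David et al. (2010) for any one source.

We keep $\rho$, which uses the sources jointly. It is at most half the divergence between the target and *any* mixture of the sources, and it cannot increase when a source is added.

**Corollary 4.1.** Suppose that labels are unrestricted and $s<\infty$. For every $k$, with probability at least $1-\delta$, every $h$ satisfies

$$\varepsilon_T(h)\le(\log4)\max_{i\in[k]}\widehat\varepsilon_{S_i}(h)+\rho+\lambda+\frac{8d\log(m+1)+24\log(2dm^2N_{1/2}/\delta)}{m}.$$

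There is a class with $s\le8$ for which no smaller factor is possible with a remainder that vanishes uniformly in $k$, even when $\rho=\lambda=0$.

The bound is uniform in $h$, so it holds for the output of any training procedure over $\mathcal H$.

## 5 Examples

The examples use one observation. If three members of a family satisfy

$$A_{h_2}\subseteq A_{h_1}\cup A_{h_3},\tag{5}$$

then the family cannot belong to a $(p,p/2)$-star. Otherwise $p\le P_2(A_{h_2})\le P_2(A_{h_1})+P_2(A_{h_3})<p$. Also, $s\le N_{1/2}$, as one sees by taking point masses.

**Decision stumps.** Stumps on $\mathbb R^D$ form $2D$ monotone families. Among any $4D+1$ stumps, three lie in one family and satisfy (5). With unrestricted labels, the class therefore has type II and $N_{1/2}\le4D$.

**Tolerance intervals.** Let $\mathcal H$ be the intervals of $\mathbb R$ and let every label be $1$, so that risk is uncovered mass. Of any three intervals, one contains the intersection of the other two, so $N_{1/2}\le2$. The intervals $(l,l+n)$, $l\in[n]$, form a double ladder with $u_j=j+n$ and $v_j=j$. Hence, with probability at least $1-\delta$, every interval that misses at most a fraction $q$ of each sample misses at most

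$$(\log4)\,q+O\big(\log(2m/\delta)/m\big)$$

of each population. This holds for any number of populations, and $\log 4$ is optimal.

**Covariate shift.** Thresholds on $\mathbb R$ have type II with unrestricted labels. If one fixed threshold labels all the sources, the error sets form two chains. Stars and double ladders consist of pairwise incomparable error sets, so the class then has type I.

**Halfspaces.** Points on a circle, all labeled $0$, give arbitrarily large stars. With unrestricted labels, halfplanes and every class containing them have type III. For these classes the dependence on $k$ cannot be removed.

## 6 Related Work

The closest earlier result concerns zero training error. Hanneke (2016) showed that hypotheses consistent with $n$ realizable i.i.d. examples have risk $O((d\log(s+1)+\log(1/\delta))/n)$. Applied to $km$ examples from the uniform mixture of the sources, this gives a worst-source bound free of $k$. The relevance of the star number is therefore known in that case. Pooling does not give such a bound at positive training error, because the worst risk can be $k$ times the average. To our knowledge, the curve $\phi$, the constant $\log4$ and the trichotomy are new.

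The worst-source objective also appears in agnostic federated learning (Mohri et al., 2019) and in multi-distribution learning (Blum et al., 2017; Haghtalab et al., 2022; Zhang et al., 2024). The latter line studies the total number of adaptively collected examples needed to find a good predictor. Dwork et al. (2026) discuss the per-domain cost of order $d+\log(k/\delta)$ for empirical min-max risk minimization and give other methods for domain generalization. We instead ask what the empirical maximum itself certifies.

Several ideas in our proofs are borrowed. The large ghost sample is due to Devroye (1982), and the net argument to Haussler and Welzl (1987). Passing from a density statement to weights by duality, and then to a net, follows Alon and Kleitman (1992). Counting alternations along a homogeneous sequence is standard in model theory (Simon, 2015). The fact behind Corollary 3.1, that large classes contain large stars or thresholds, is known (Ding et al., 1996; Li et al., 2022). A quantitative form appears in *Shattering, Stars, and Thresholds* (2026).

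## 7 Conclusion

When the number of sources is unrestricted, the empirical worst-source risk controls the true one up to a factor of $1$, a factor of $\log4$, or not at all. Two combinatorial patterns determine which case holds. The limiting curves are exact, but we have not optimized the remainder in (4). In particular, our general bound on $N_{1/2}$ comes from the hypergraph Ramsey theorem and is very large.

## A Outline

Appendix B states the known results we use. Appendix C contains the proofs. For indexed hypotheses we abbreviate $A_{h_j}$ to $A_j$.

## B Technical Tools

**Lemma B.1 (Sauer's lemma; Assouad, 1983).** The sets $A_h$ have at most $(n+1)^d$ traces on any $n$ examples. The dual set system has VC dimension less than $2^{d+1}$.

**Lemma B.2 (Binomial estimates).** Let $X\sim\mathrm{Bin}(m,a)$.

1. If $mq$ is an integer, then $\Pr(X=mq)\ge e^{-m\,\mathrm{kl}(q\|a)}/(m+1)$.
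2. The quantity $e^{-m\,\mathrm{kl}(q\|a)}$ bounds $\Pr(X\le mq)$ for $q\le a$, and bounds $\Pr(X\ge mq)$ for $q\ge a$. The same holds for sampling without replacement from a population with mean $a$ (Hoeffding, 1963).
3. If $ma$ is an integer, then $\Pr(X\ge ma)\ge1/2$ (Kaas and Buhrman, 1980).

**Lemma B.3 (Talagrand, 1994).** There is an absolute constant $C_0\ge1$ with the following property. For every source $P$ and $0<\eta<1$, with positive probability a sample of $n=\lceil C_0d/\eta^2\rceil$ examples estimates every $P(A_h)$ within $\eta$. We call such a list an *$\eta$-approximation*.

**Lemma B.4 (Motzkin and Straus, 1965).** Let a finite graph have independence number at most $N$. Two vertices drawn independently from a common distribution are equal or adjacent with probability at least $1/N$.

**Lemma B.5 (Ramsey).** Given $r$, $t$ and a number of colors, every coloring of the $r$-subsets of a sufficiently large set has a homogeneous subset of size $t$. For $r=2$, $t=s+1$ and $n\ge2$ colors, $n^{ns}$ elements suffice. An infinite set has an infinite homogeneous subset.

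**Lemma B.6 (Nguyen et al., 2023).** For every $D$ there is $c\in(0,1]$ with the following property. Every $N$-vertex graph whose neighborhoods have VC dimension at most $D$ contains a clique or an independent set of size at least $N^c$.

## C Proofs

### C.1 Proof of Thm. 3.1

The first lemma bounds the lower tail on one source with the exact exponent.

**Lemma C.1.** Let $0<p<1$ and $0\le q\le p$, where $mp$ is an integer. For any source $S$,

$$\Pr\big(\exists h:\ \varepsilon_S(h)\ge p+\tfrac1m,\ \widehat\varepsilon_S(h)\le q\big)\le2(m+1)^{2d}e^{-m\,\mathrm{kl}(q\|p)}.$$

*Proof.* Draw $m^2$ further examples. Suppose that $h$ witnesses the event. By Lemma B.2(3), with conditional probability at least $1/2$ it makes at least $m^2p+m\ge(m^2+m)p$ errors on the new examples.

Now condition on the multiset of all $m^2+m$ examples. It carries at most $(m+1)^{2d}$ error patterns. Fix a pattern whose error fraction is at least $p$. By Lemma B.2(2), the original sample contains at most $mq$ of its errors with probability at most $e^{-m\,\mathrm{kl}(q\|p)}$. A union bound completes the proof. ∎

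The second lemma replaces the $k$ sources by weights of bounded total mass. Let $B_h=\{i:\varepsilon_{S_i}(h)\ge b\}$.

**Lemma C.2.** Under the assumptions of Thm. 3.1, for every $W>0$ there is $w\in[0,1]^k$ with $\sum_iw_i\le W$ and the following property. If $\varepsilon_{S_j}(h)\ge p$ for some $j$ with $w_j<1$, then $\sum_{i\in B_h}w_i\ge W/(2N)$.

*Proof.* For $J\subseteq[k]$, let $\mathcal H_J$ consist of the hypotheses with risk at least $p$ on some source in $J$. We claim that if $\mathcal H_J\neq\emptyset$, then some probability vector $\alpha^J$ on $J$ satisfies $\alpha^J(B_h)\ge1/(2N)$ for all $h\in\mathcal H_J$.

For $h\in\mathcal H_J$, choose $i(h)\in J$ with $\varepsilon_{S_{i(h)}}(h)\ge p$. Then $i(h)\in B_h$. Let $\nu$ be a finitely supported distribution on $\mathcal H_J$. Join distinct $h,h'$ in its support if $i(h)\in B_{h'}$ or $i(h')\in B_h$.

An independent set in this graph gives a $(p,b)$-star, so it has size at most $N$. By Lemma B.4 and symmetry, independent $h,h'\sim\nu$ satisfy $\Pr(i(h')\in B_h)\ge1/(2N)$. Hence some $i\in J$ has $\nu\{h:i\in B_h\}\ge1/(2N)$. There are only finitely many sets $B_h$, so the minimax theorem gives the claim.

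Now start from $w=0$ and let $J=\{i:w_i<1\}$. Increase $w$ in the direction $\alpha^J$ until a new coordinate reaches $1$ or the total mass reaches $W$. Update $J$ and repeat. Stop when the total mass is $W$ or $\mathcal H_J$ is empty. This takes at most $k$ rounds.

Suppose that at the end $w_j<1$ and $\varepsilon_{S_j}(h)\ge p$. Then $h\in\mathcal H_J$ throughout, so the process stopped with total mass $W$. At least a fraction $1/(2N)$ of every increment went to $B_h$. ∎

*Proof of Thm. 3.1.* The assumptions force $m\ge2$. Put

$$M=\frac{2dmN}{\delta}\ge4,\qquad \mu=M^3,\qquad \pi=\frac{e^{-m\,\mathrm{kl}(q\|b)}}{m+1},\qquad W=\frac{2N\mu}{\pi},$$

and take $w$ from Lemma C.2. These weights do not depend on the samples. Suppose that $\widehat R(h)<q$ and $\varepsilon_{S_j}(h)\ge p+1/m$. We bound the probability of each of two cases by $\delta/2$.

*Case 1: $w_j=1$.* At most $W$ sources have weight one. By Lemma C.1 and (3), this case has probability at most

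$$2W(m+1)^{2d}e^{-m\,\mathrm{kl}(q\|p)}\le\frac{4N(m+1)\mu}{M^6}\le\frac{3\delta}{M^2}\le\frac\delta2 .$$

*Case 2: $w_j<1$.* Then $h$ belongs to the deterministic class $\mathcal H'=\{h:\sum_{i\in B_h}w_i\ge W/(2N)\}$.

Draw independent variables $\sigma_i\sim\mathrm{Bernoulli}(w_i)$. Let $\xi_i$ consist of $\sigma_i$ and the sample from $S_i$, and define

$$g_h(\xi_i)=\sigma_i\,\mathbb I\big(\widehat\varepsilon_{S_i}(h)\ge q\big).$$

It suffices to bound the probability of the event $E$ that $\sum_ig_h(\xi_i)=0$ for some $h\in\mathcal H'$.

For $i\in B_h$, stochastic domination and Lemma B.2(1) give $\mathbb Eg_h(\xi_i)\ge w_i\pi$. So for $h\in\mathcal H'$ the sum has mean at least $\mu\ge8$, and its variance is at most its mean.

Let $(\xi_i')$ be an independent copy of $(\xi_i)$. Let $E'$ be the event that some $h$ has $\sum_ig_h(\xi_i)=0$ and $\sum_ig_h(\xi_i')\ge\mu/2$. Chebyshev's inequality gives $\Pr(E)\le2\Pr(E')$.

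Swap $\xi_i$ and $\xi_i'$ with probability $1/2$, independently for each $i$. This preserves the joint law and the number $K=\sum_i(\sigma_i+\sigma_i')$. Condition on the values before swapping. The vector $(g_h(\xi_i),g_h(\xi_i'))_i$ depends only on the trace of $A_h$ on $mK$ examples, so it takes at most $(mK+1)^d$ values. For a vector with at least $\mu/2$ ones, the swaps put all its ones on the primed side with probability at most $2^{-\mu/2}$.

Since $\mathbb EK\le2W$, we have $\Pr(K>16W/\delta)\le\delta/8$. Since $1/m\le b\le1-1/m$, we have $\mathrm{kl}(q\|b)\le\log m$, and hence $1/\pi\le m^{2m}$. On the event $K\le16W/\delta$, therefore,

$$mK+1\le17M^4m^{2m}\le M^{6m},\qquad (mK+1)^d\le M^{3M}\le2^{3M^2/2}.$$

Finally, $\mu/2\ge2M^2$ and $2^{-M^2/2}\le1/(2M)\le\delta/8$. Thus $\Pr(E)\le2(\delta/8+\delta/8)=\delta/2$. ∎

### C.2 Proof of Thm. 3.2

**(a)** We show that every sufficiently long sequence of hypotheses contains three that satisfy (5). As noted in Section 5, this bounds $N_{1/2}$.

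Say that a tuple $(h_1,\dots,h_r)$ *realizes* the binary word $h_1(x)\cdots h_r(x)$, for each $x\in\mathcal X$. Apply Lemma B.5 for each $r\le4s$, coloring an increasing $r$-tuple by the set of words it realizes. We obtain a subsequence $h_1,\dots,h_L$ with $L=8s^2$ such that, for each $r\le 4s$, all increasing $r$-tuples realize the same words. The required initial length depends only on $s$. Call $h_1(x)\cdots h_L(x)$ the *full word* of $x$.

No full word contains $0^s10^s$ as a subsequence. Otherwise every word of length $s+1$ with a single $1$ would be realized by $h_1,\dots,h_{s+1}$. Labeling the corresponding points $0$ would give a star of size $s+1$. The same argument with label $1$ excludes $1^s01^s$.

A *run* is a maximal constant block of a word. Let $r$ be the largest number of runs in a full word. An alternating word of length $4s$ contains $0^s10^s$, so $r<4s$.

Suppose that $r\ge3$. By homogeneity, some $x$ gives an alternating word at positions $2s,4s,\dots,2sr$. By maximality of $r$, the full word of $x$ has exactly $r$ runs, and run $i$ contains position $2si$. Call a run *long* if its length is at least $s$. The first and last runs are long, and of any two consecutive runs at least one is long.

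If run 3 is long, then runs 1, 2, 3 contain an excluded word. Otherwise run 3 is not the last, so runs 2 and 4 are long, and runs 2, 3, 4 contain an excluded word. Both cases are impossible, so $r\le2$.

Thus $h_1(x)=h_3(x)$ implies $h_2(x)=h_1(x)$, which gives (5).

**(b)** Let $\theta=1/2-\eta$, and take a $(p,\theta p)$-star of size $N$. Condition $P_j$ on $A_j$. The conditional distribution gives mass less than $\theta$ to every $A_l$ with $l\ne j$. Choose an $\eta$-approximation $z_{j,1},\dots,z_{j,n}\in A_j$ of it. Fewer than $n/2$ of its entries lie in any such $A_l$.

Hence for each pair $j\ne l$ there is an index $a\in[n]$ with

$$z_{j,a}\notin A_l\quad\text{and}\quad z_{l,a}\notin A_j.\tag{6}$$

Let $G_a$ be the graph of pairs satisfying (6). The graphs $G_1,\dots,G_n$ cover all pairs. A clique in any of them is a star, so it has size at most $s$. Lemma B.5 gives $N\le n^{ns}$.

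For the second bound, the neighborhood of $j$ in $G_a$ is $\{l:z_{j,a}\notin A_l\}\cap\{l:z_{l,a}\notin A_j\}$. By Lemma B.1, these neighborhoods have at most $(t+1)^{2^{d+1}+d}$ traces on $t$ vertices. Their VC dimension is therefore bounded in terms of $d$.

Apply Lemma B.6 to $G_1$. If it yields an independent set, apply it to $G_2$ restricted to that set, and continue in this way. We end with at least $N^{c^n}$ vertices that either form a clique in some $G_a$ or are independent in every $G_a$. A set of the second kind has only one vertex. In both cases $N^{c^n}\le s$.

**(c)** Take a large $(p,b)$-star. Let $z_{j,1},\dots,z_{j,n}$ be a $(p-b)/2$-approximation of $P_j$. This list has more entries in $A_j$ than in any other $A_l$.

By the pigeonhole principle and Lemma B.5, we may pass to a subfamily on which the set $\{a:z_{j,a}\in A_l\}$ equals a fixed set $D$ when $l=j$, a fixed set $U$ when $l>j$, and a fixed set $V$ when $l<j$. The size of this subfamily tends to infinity with the size of the original star. We have $|D|>|U|$ and $|D|>|V|$.

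If some $a\in D$ lies outside $U\cup V$, the points $z_{j,a}$ make the subfamily a star. Otherwise choose $a\in D\setminus U\subseteq V$ and $a'\in D\setminus V\subseteq U$. Then $u_j=z_{j,a}$ and $v_j=z_{j,a'}$ make it a double ladder. In type I, both patterns have bounded size. ∎

### C.3 Proof of Thm. 3.3

Let $\mathcal L(x,y)=(x-y)/\log(x/y)$ be the logarithmic mean, which is at most the arithmetic mean. Then

$$\chi(p,b)=\frac{\mathcal L(p,b)}{\mathcal L(p,b)+\mathcal L(1-p,1-b)}\ge\mathcal L(p,b),\qquad\text{so}\qquad\chi(p,\theta p)\ge\frac p{c_\theta}.\tag{7}$$

Put $\Gamma=2d\log(m+1)+6\log(2dm^2N_\theta/\delta)$, and note that $\Gamma>5$. For each $p\in\{4/m,\dots,(m-1)/m\}$, set

$$b=\theta p\ge\frac1m,\qquad q_p=\frac1m\Big\lfloor m\chi(p,b)-\frac{\Gamma}{\log2}\Big\rfloor .$$

In (2) we have $\beta\ge\log2$. So whenever $q_p>0$, Thm. 3.1 applies with $\delta/m$ in place of $\delta$. By a union bound, with probability at least $1-\delta$, the inequality $R(h)\ge p+1/m$ implies $\widehat R(h)\ge q_p$ for all these $p$ and all $h$. The implication is trivial when $q_p\le0$.

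If $R(h)<5/m$, then (4) is immediate. Otherwise take $p=(\lfloor mR(h)\rfloor-1)/m$. Using (7) and $c_\theta\le2$,

$$R(h)\le p+\frac2m\le c_\theta\Big(\widehat R(h)+\frac{\Gamma/\log2+1}{m}\Big)+\frac2m\le c_\theta\widehat R(h)+\frac{4\Gamma}m.\qquad∎$$

### C.4 Proof of Thm. 3.4

**The case $q<Q$.** We may assume $q\ge0$. Let $p_m=(\lfloor mp\rfloor-1)/m$, so that $p_m+1/m\le p$ and $p_m\to p$.

If $q<\ell(p,\kappa)$, then $\mathrm{kl}(q\|p)>\kappa$. For large $m$, Lemma C.1 and a union bound give

$$F_m\le2e^{\kappa m}(m+1)^{2d}e^{-m\,\mathrm{kl}(q\|p_m)}\to0.$$

It remains to treat $q<p$ in type I and $q<\phi(p)$ in type II. In either case we can fix $0<b<p'<p$ with $q<\chi(p',b)$. In type II, continuity of $\chi$ lets us also require $1/4\le b/p'<1/2$. By Thm. 3.2(c) or (b), the sizes of $(p',b)$-stars are bounded by some $N$. For large $m$ we have $p_m\ge p'$, so the same bound holds for $(p_m,b)$-stars.

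Apply Thm. 3.1 with $p_m$, $b$, $q_m=(\lfloor mq\rfloor+1)/m$ and $\delta=1/m$. For large $m$ we have $\mathrm{kl}(q_m\|p_m)\ge\mathrm{kl}(q_m\|p')$, so by (2) the left side of (3) grows linearly in $m$. The right side is $O(\log m)$. Hence $F_m\le1/m$ for large $m$.

**The case $q>Q$.** In type I, take one source on which some hypothesis has risk exactly $p$, and apply the law of large numbers. In the other types $Q<p$, so by monotonicity we may assume $Q<q<p$.

In type II we have $q>\ell(p,\kappa)$ and $q>\chi(p,p/2)>p/2$. By (2), there is $\kappa'$ with

$$\mathrm{kl}(q\|p)<\kappa'<\min\{\kappa,\ \mathrm{kl}(q\|p/2)\}.$$

Let $k=\lfloor e^{\kappa'm}\rfloor$, and take a double ladder indexed by $0,\dots,k$. For $j\in[k]$, let $S_j$ put mass $p/2$ on each of $u_j$ and $v_j$, and mass $1-p$ on $u_0$. Then $R(h_j)=p$.

For distinct $j,l\in[k]$, the empirical risk $\widehat\varepsilon_{S_j}(h_l)$ is the frequency of either $u_j$ or $v_j$ in sample $j$. All $2k$ of these frequencies are at most $q$, except with probability at most $2ke^{-m\,\mathrm{kl}(q\|p/2)}\to0$.

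The events $\{\widehat\varepsilon_{S_j}(h_j)\le q\}$ are independent. By Lemma B.2(1), each has probability at least $e^{-m\,\mathrm{kl}(q\|p)-o(m)}$. Since $\kappa'>\mathrm{kl}(q\|p)$, one of them occurs with probability tending to $1$. Combining the two statements, with probability tending to $1$ some $j$ has $\widehat R(h_j)\le q$.

In type III, choose $\mathrm{kl}(q\|p)<\kappa'<\kappa$, define $k$ as before, and take a star indexed by $0,\dots,k$. Let $S_j$ put mass $p$ on $z_j$ and mass $1-p$ on $z_0$. For $j\in[k]$, the hypothesis $h_j$ makes no errors on the other sources. The independent-events argument therefore applies directly.

**The constant.** By (7), $p/\phi(p)\le\log4$. By (2), $\phi(p)\sim p/\log4$ as $p\to0$. ∎

The star construction also shows that $\log s$ is needed in (4). For $3\le s<\infty$, take $k=s-1$ and $p=1-k^{-1/m}$. Each sample misses its point $z_j$ with probability $1/k$. So with probability at least $1-1/e$, some $h$ has $\widehat R(h)=0$ and $R(h)=p\ge\frac12\min\{1,(\log k)/m\}$.

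### C.5 Proof of Corollary 3.1

A finite class clearly has type I. Suppose that $\mathcal H$ is infinite. Choose $x_1$ on which its members disagree, and a label $y_1$ that infinitely many of them assign to $x_1$. Choose $h_1$ with $h_1(x_1)\ne y_1$, and repeat within the infinite subclass that predicts $y_1$.

This gives examples $u_j=(x_j,y_j)$ with $u_j\in A_j$ and $u_j\notin A_l$ for $l>j$. By Lemma B.5, we may pass to an infinite subsequence on which $u_j\in A_l$ holds either for no pair $l<j$ or for all such pairs.

The first case gives an infinite star. In the second, $u_j\in A_l\iff l\le j$, and the examples $v_j=(x_{j-1},1-y_{j-1})$ complete a double ladder on the indices $j\ge2$. So an infinite class has type II or III, according to whether $s$ is finite. ∎

### C.6 Proof of Corollary 4.1

For any $h$ and $h^*$, the triangle inequality gives

$$\varepsilon_T(h)\le\varepsilon_T(h^*)+\rho+\max_i\varepsilon_{S_i}(h,h^*)\le\varepsilon_T(h^*)+R(h^*)+\rho+R(h).$$

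Take the infimum over $h^*$, and apply Thms. 3.2(a) and 3.3 with $\theta=1/2$.

For optimality, let $\mathcal X=\{z,x_T\}\cup\{u_j,v_j:j\ge1\}$. Let $\mathcal H$ contain the zero function and, for each $l\ge1$, the indicator $h_l$ of

$$\{x_T\}\cup\{u_j:j\ge l\}\cup\{v_j:j\le l\}.$$

Divide the examples into eight groups by label and by kind of point ($z$, $x_T$, $u$ or $v$). Within a group, the sets of hypotheses that err on the examples are nested. A star therefore uses at most one example from each group, so $s\le8$.

Give every point the label $0$. For $j\le k$, let $S_j$ put mass $p/2$ on each of $u_j$ and $v_j$. Let $S_{k+1}$ put mass $p$ on $v_{k+1}$, and let $T$ put mass $p$ on $x_T$. Every domain puts its remaining mass on $z$.

The zero function makes no errors, so $\lambda=0$. Every $h_l$ has $\varepsilon_T(h_l)=R(h_l)=p$, and all the $h_l$ agree under $T$, so $\rho=0$.

The hypotheses $h_1,\dots,h_k$ make no errors on $S_{k+1}$. Fix $q\in(\phi(p),p)$ and choose $k$ as in Appendix C.4. With probability tending to $1$, some $h_l$ has $\widehat R(h_l)\le q$. A bound with factor $c$ and a vanishing remainder therefore forces $p\le cq$. Letting $q\downarrow\phi(p)$ and then $p\downarrow0$ gives $c\ge\log4$. ∎
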